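# On the Mean-Square Performance of the LMS Algorithm Under General Convex Constraints

Claude

*Autonomous unpublished manuscript*

*Abstract*—Bounds, signs, and norm limits can be imposed on a least mean-square (LMS) filter by projecting each update onto a convex set. The classical mean-square formulas cover only affine sets. We analyze the projected filter for an arbitrary closed convex set of dimension $M$, at step-sizes up to any fixed fraction of the classical stability limit. As $M$ grows, its entire learning curve approaches that of a reflected diffusion whenever the set has Gaussian measure $\exp(-o(M\log M))$ at the scale of the steady-state fluctuations. This threshold is sharp. For white input, we obtain the steady-state distribution in closed form: its density on the set is a power of the mean-square error. For colored input and a conic constraint, we give a necessary and sufficient condition for the constraint to leave the misadjustment asymptotically unchanged.

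## I. Introduction

Prior knowledge about the coefficients of an adaptive filter often takes the form of a convex set. Look-direction and linear-phase requirements give affine sets. Robust beamforming adds a norm bound, and many identification problems have nonnegative or bounded coefficients [1]–[4]. A designer needs to know how much of the adaptation error such knowledge removes.

The simplest way to use the knowledge is to project every LMS update onto the set. For an affine set, this is the constrained LMS (CLMS) algorithm of Frost [1]. Arablouei, Doğançay, and Werner [5] derived its transient and steady-state mean-square deviation (MSD) for independent Gaussian input. Their argument relies on the linearity of the projection, which closes the recursion for the second moments.

For other sets, that recursion does not close. Projected recursions are known to approach reflected diffusions when the dimension is fixed and the step-size vanishes [6], [7]. However, a filter with $M$ free coefficients and a given misadjustment has a step-size of order $1/M$, so these limits do not apply to it. High-dimensional limits at such step-sizes are known without constraints [8] and for coordinatewise regularizers [9]. The closest nonasymptotic results for general convex sets are those of Bubeck, Eldan, and Lehec [10] and Lehec [11] on the projected Langevin algorithm. They assume additive Gaussian noise and depend on the radius of a ball inside the set. At step-sizes of order $1/M$, the bound in [11] gives no vanishing relative error even for an orthant with the optimum at its corner.

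In this paper, we extend the mean-square theory to general convex sets. We bound the distance between the filter and a reflected diffusion uniformly in time (Theorem 1). We then show that a very weak condition on the volume of the set makes this distance negligible (Theorem 2). No smoothness, symmetry, or product structure is needed. For input covariance $\lambda I$ and step-size $\mu$, it follows that the steady-state mean-square error on a set $\mathcal W$ is asymptotically

$$
\frac{\int_{\mathcal W}J(w)^{1-1/(\mu\lambda)}\,dw}{\int_{\mathcal W}J(w)^{-1/(\mu\lambda)}\,dw},\tag{1}
$$

where $J(w)$ is the mean-square error of the fixed filter $w$ (Theorem 3). For an affine set, (1) is exactly the value given by [5]. For cones and colored input, we find the misadjustment and show that our geometric condition is also necessary (Theorem 4). Finally, we show that the volume threshold cannot be improved (Theorem 5).

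Our diffusion is a reflected version of the one in [8]. Power-law invariant densities for unconstrained diffusions of this kind appear in [12], [13]. Controlling the reflection by Itô's formula for a squared distance is an idea from [10], [11]. The new steps are an exact embedding of the LMS recursion in a random clock, an estimate of the reflection that needs no inscribed ball, and an entropy argument that reduces this estimate to volume.

## II. Algorithm

Let the input $x_n\in\mathbb R^L$ and the output $y_n$ satisfy

$$
y_n=x_n^\top h+v_n,
$$

where $h$ is the unknown system and $v_n$ is noise. Let $\mathcal W\subset\mathbb R^L$ be a closed convex set of dimension $M\ge1$, which need not contain $h$. From a deterministic $w_0\in\mathcal W$, the filter is updated by

$$
w_n=\Pi_{\mathcal W}\big[w_{n-1}+\mu(y_n-w_{n-1}^\top x_n)x_n\big],\tag{2}
$$

where $\Pi_{\mathcal W}$ is the Euclidean projection. When $\mathcal W$ is affine, (2) is the CLMS algorithm.

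## III. Analysis

We adopt the data model of [5].

*A1*: The $x_n$ are independent $\mathcal N(0,R)$ vectors, and $R$ is positive definite.

*A2*: The $v_n$ are independent $\mathcal N(0,\eta)$ variables with $\eta>0$, independent of the input.

Let $g$ minimize the mean-square error over the affine hull of $\mathcal W$. Let the columns of $Q$ be an orthonormal basis of the directions of this hull. Put

$$
d_n=Q^\top(w_n-g),\qquad z_n=Q^\top x_n,\qquad Z=Q^\top RQ,\qquad D=Q^\top(\mathcal W-g).
$$

The set $D\subset\mathbb R^M$ has nonempty interior. Since $Q^\top R(h-g)=0$, the Gaussian variable $\tilde v_n=y_n-g^\top x_n$ is independent of $z_n$. Its variance is $\sigma^2=\eta+(h-g)^\top R(h-g)$. With $\Pi$ the projection onto $D$, (2) becomes

$$
d_n=\Pi(d_{n-1}+\mu e_nz_n),\qquad e_n=\tilde v_n-z_n^\top d_{n-1}.\tag{3}
$$

The mean-square error is $J(d)=\sigma^2+\|d\|_Z^2$, where $\|d\|_Z^2=d^\top Zd$. Let $d_*$ minimize $J$ on $D$, and let $J_*=J(d_*)$. The MSD is $E\|d_n-d_*\|^2$.

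Write $T$, $\lambda_{\max}$, and $\kappa$ for the trace, largest eigenvalue, and condition number of $Z$. We assume that

$$
0<\mu(T+2\lambda_{\max})\le2-\delta\tag{4}
$$

for some $\delta>0$. This is the step-size range of [1], [5], with a margin.

By rescaling the input and the weights, **we take $\lambda_{\max}=1$ and $J_*=1$**. Thus $\mu$ stands for $\mu\lambda_{\max}$, and squared distances are in units of $J_*/\lambda_{\max}$. Define

$$
\alpha=\mu T,\qquad \nu=\frac{\mu}{1-\mu}.
$$

Then $\mu\le\alpha<2$, $\mu\le\kappa\alpha/M$, $\nu\le3\mu$, and $\nu T\le2-\delta$.

Fix $A\ge J(d_0)$. The positive constants $c$ and $C$ may change from line to line, but they depend only on $\delta$, $\kappa$, and $A$. In particular, **they do not depend on $M$, $\mu$, or the set**. Steady-state statements do not involve $A$, since we may start at $d_*$. We write $W_2$ for the quadratic Wasserstein distance between laws, or between the laws of two random vectors.

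For $d,d'\in D$, the optimality condition $\langle d-d_*,Zd_*\rangle\ge0$ and the definition of $J$ give

$$
J(d)\ge1+\|d-d_*\|_Z^2,\qquad \big|\sqrt{J(d)}-\sqrt{J(d')}\big|\le\|d-d'\|_Z,\qquad \|Zd\|^2\le J(d).\tag{5}
$$

We also have $\langle d-d_*,Zd\rangle\ge\|d-d_*\|_Z^2$ and $J(d)\le(1+\|d-d_*\|_Z)^2$. Hence

$$
-2\langle d-d_*,Zd\rangle+\beta J(d)\le-c\|d-d_*\|^2+C\beta,\qquad 0\le\beta\le2-\delta.\tag{6}
$$

### A. Mean-square stability

Run (3) with the same data from two points of $\mathbb R^M$ that differ by $\Delta$. The projection is nonexpansive. By Isserlis' theorem, the mean-square difference after one step is therefore at most

$$
\|\Delta\|^2-2\mu\|\Delta\|_Z^2+\mu^2\big(T\|\Delta\|_Z^2+2\|Z\Delta\|^2\big)\le(1-\delta\mu/\kappa)\|\Delta\|^2.\tag{7}
$$

So (3) is a contraction in $W_2$. It converges to a unique stationary law $\pi$ with finite second moment.

Given $d_{n-1}=d$, the vector $e_nz_n$ has mean $-Zd$ and mean square $TJ(d)+2\|Zd\|^2$. Applying (6) with $\beta=\mu(T+2)$ and iterating yields

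$$
E\|d_n-d_*\|^2\le CV(n\mu),\qquad V(t)=\alpha+e^{-ct}\|d_0-d_*\|^2.\tag{8}
$$

Here $\alpha$ is the order of the steady-state MSD under the equality constraints alone. We measure all errors against this scale.

We will compare (3) with the reflected diffusion

$$
dU_t=-ZU_t\,dt+\Sigma(U_t)\,dB_t-d\Phi_t,\qquad \Sigma(d)=\sqrt{\nu J(d)}\,Z^{1/2},\qquad U_0=d_0.\tag{9}
$$

Here $B$ is a standard Brownian motion and $U_t\in D$. The process $\Phi$ is continuous, adapted, and of finite variation, and $d\Phi_t$ is an outward normal to $D$ at $U_t$. Thus

$$
\langle U_t-p,d\Phi_t\rangle\ge0\quad\text{for all }p\in D.\tag{10}
$$

On any convex domain, such an equation with Lipschitz coefficients has a unique strong solution [14, Thm. 4.1]. The suprema of $\|U\|$ and $\|\Phi\|$ over bounded intervals are square integrable. Consequently, all stochastic integrals below have mean zero.

Let $U'$ be a second solution driven by $B$. Itô's formula, with (5), (6), and (10), gives

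$$
E\|U_t-U_t'\|^2\le e^{-ct}E\|U_0-U_0'\|^2,\qquad E\|U_t-d_*\|^2\le CV(t).\tag{11}
$$

So (9) also converges to a unique stationary law $\pi^\circ$. Moreover, $EJ(U_t)$ and $EJ(d_n)$ are at most $C$.

We need two more estimates. First, Itô's formula and (10) show that $m(s)=E\|U_{t+s}-U_t\|^2$ satisfies $m(s)\le C\int_0^s(\sqrt{m(s')}+\alpha)\,ds'$. Therefore

$$
E\|U_{t+s}-U_t\|^2\le C(\alpha s+s^2).\tag{12}
$$

Second, let $f(x)=(\sqrt x-a)_+^2$, where $a\ge\|d_0-d_*\|$ is a large constant. Its derivative is Lipschitz and nonnegative, with $f''(x)\le1/(2x)$ and $f'(x)(x-a^2)\ge f(x)$. Apply Itô's formula to $f(\|U_t-d_*\|^2)$. By (6) and (10), its drift is at most $-cf+\nu J(U_t)$, so its mean is at most $C\mu$. With $A'=1+a$, we obtain

$$
E\big(\sqrt{J(U_t)}-A'\big)_+^2\le C\mu.\tag{13}
$$

### B. Instantaneous MSD

Let $\varepsilon\sim\mathcal N(0,1)$ and $z\sim\mathcal N(0,Z)$ be independent. A typical LMS update is comparable to $\mu\varepsilon z$, whose mean square is $\mu\alpha$. For $p\in D$, put $G_p(\ell)=E\,\mathrm{dist}^2(p+\ell z,D)$. We define the *thinness* of $D$ as

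$$
\theta=\inf_{p\in D,\ r\ge1}\left\{\frac1r\left(1+\frac{J(p)-1}{\alpha}\right)+\frac{E\,G_p(r\mu\varepsilon)}{r^2\mu\alpha}\right\}.\tag{14}
$$

It is small if, near some point of moderate error, the set absorbs most of an update that is many times the usual size. We always have $\theta\le2$.

We now show that $\theta$ controls the distance between (3) and (9). For $M\le C$, the bound we seek follows from (8) and (11). We may therefore assume that $3\mu\le\delta/2$.

*1) A random clock.* Given $d_{n-1}=d$, write $e_n=\sqrt{J(d)}\,\varepsilon_n$. Gaussian regression gives $z_n=-Zd\,e_n/J(d)+z_n'$. Here $z_n'$ is independent of $e_n$ and has covariance $Z-Zdd^\top Z/J(d)$. So, conditionally on $\varepsilon_n$, the update $\mu e_nz_n$ is Gaussian with mean $-\tau_nZd$ and covariance $\tau_nS(d)S(d)^\top$, where

$$
\tau_n=\mu\varepsilon_n^2,\qquad S(d)=\sqrt{\mu J(d)}\,Z^{1/2}\left(I-\frac{Z^{1/2}dd^\top Z^{1/2}}{J(d)}\right)^{1/2}.
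$$

Take the $\varepsilon_n$ to be independent standard Gaussian variables, independent of $B$, and set $t_n=\tau_1+\dots+\tau_n$. Then the recursion

$$
d_n=\Pi\big(d_{n-1}-\tau_nZd_{n-1}+S(d_{n-1})(B_{t_n}-B_{t_{n-1}})\big)\tag{15}
$$

has exactly the law of (3). The last factor of $S$ differs from $I$ by a rank-one matrix of norm at most one. Also, $(\sqrt\nu-\sqrt\mu)^2T\le C\mu$. Hence

$$
\|S(d)-\Sigma(d)\|_F^2\le C\mu J(d).\tag{16}
$$

Below, we apply (11)–(13) conditionally on the clock $(t_n)$ and then use $E\tau_n^k\le C\mu^k$ for $k\le4$.

*2) One iteration.* Shift time so that iteration $n$ occupies $[0,\tau]$, with $B_0=\Phi_0=0$. Write $d=d_{n-1}$, $u=U_0$, and $\Delta=d-u$. These are independent of $\tau$ and of the shifted $B$. Define

$$
X_t=-\int_0^tZU_s\,ds+\int_0^t\Sigma(U_s)\,dB_s,\qquad \Gamma_n=\int_0^\tau\langle X_t,d\Phi_t\rangle.
$$

Since $U_t-u=X_t-\Phi_t$, we have

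$$
\int_0^\tau\langle U_t-u,d\Phi_t\rangle=\Gamma_n-\tfrac12\|\Phi_\tau\|^2.
$$

Taking $p=u$ and then $p=d$ in (10) gives

$$
\|\Phi_\tau\|^2\le2\Gamma_n,\qquad 2\langle\Delta,\Phi_\tau\rangle+\|\Phi_\tau\|^2\le2\Gamma_n.\tag{17}
$$

Let $F=-\tau Zd+S(d)B_\tau-X_\tau$. Because $U_\tau\in D$, nonexpansiveness and (17) imply, for every $\gamma>0$,

$$
\|d_n-U_\tau\|^2\le\|\Delta+F+\Phi_\tau\|^2\le\|\Delta+F\|^2+\gamma\|F\|^2+(2+2/\gamma)\Gamma_n.
$$

Split $F=F_0+F_1$, where

$$
F_0=-\tau Z\Delta+(\Sigma(d)-\Sigma(u))B_\tau,
$$

$$
F_1=\int_0^\tau Z(U_t-u)\,dt+(S(d)-\Sigma(d))B_\tau+\int_0^\tau(\Sigma(u)-\Sigma(U_t))\,dB_t.
$$

From (5), (12), and (16), we get

$$
E\|F_0\|^2\le\mu(3\mu+\nu T)E\|\Delta\|_Z^2\le\mu(2-\delta/2)E\|\Delta\|_Z^2,\qquad E\|F_1\|^2\le C\mu^2,
$$

$$
E\langle\Delta,F\rangle\le-\mu E\|\Delta\|_Z^2+C\mu^{3/2}(E\|\Delta\|^2)^{1/2}.
$$

Choose $\gamma$ small in terms of $\delta$ and use Young's inequality. In the original time, with $\rho=1-c\mu$, this gives

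$$
E\|d_n-U_{t_n}\|^2\le\rho\,E\|d_{n-1}-U_{t_{n-1}}\|^2+C\,E\Gamma_n+C\mu^2.\tag{18}
$$

The set now enters only through $\Gamma_n$, which depends on the diffusion and the clock but not on the filter.

*3) The reflection term.* Fix $p\in D$ and $r\ge1$. In shifted time, let

$$
H_n=\int_0^\tau\langle U_t-p,d\Phi_t\rangle\ge0.
$$

Integration by parts gives

$$
E\Gamma_n=E\langle X_\tau,\Phi_\tau\rangle+E\int_0^\tau\langle\Phi_t,ZU_t\rangle\,dt.
$$

Conditionally on the clock, $\Phi_t=X_t-(U_t-u)$ has mean square at most $C(\alpha t+t^2)$. The last term is thus at most $C\mu\sqrt{\mu\alpha}\le C\mu\alpha/\sqrt M$.

For the first term, put

$$
Y=\sqrt\mu\,Z^{1/2}B_\tau,\qquad \omega=\sqrt{\nu/\mu}\,\min\{\sqrt{J(u)},A'\}\le C.
$$

The vector $Y$ has the law of $\mu\varepsilon z$. By (5), (12), and (13), we have $X_\tau=\omega Y+F_2$ with $E\|F_2\|^2\le C\mu^2$.

Let $q=\Pi(p+rY)$. Since (10) holds pathwise for all points of $D$ at once, $\langle q-p,\Phi_\tau\rangle\le H_n$. Moreover, $rY$ differs from $q-p$ by a vector of length $\mathrm{dist}(p+rY,D)$. Therefore

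$$
\langle X_\tau,\Phi_\tau\rangle\le\frac CrH_n+\Big(\frac Cr\,\mathrm{dist}(p+rY,D)+\|F_2\|\Big)\|\Phi_\tau\|.
$$

By Young's inequality and (17), the terms involving $\|\Phi_\tau\|$ can be absorbed into $E\Gamma_n$. Since $\mu^2\le C\mu\alpha/M$, we obtain

$$
E\Gamma_n\le C\left(\frac{EH_n}{r}+\frac{E\,G_p(r\mu\varepsilon)}{r^2}+\frac{\mu\alpha}{\sqrt M}\right).\tag{19}
$$

*4) Summation.* Let $j=J(p)-1$ and $m_k=E\|U_{t_k}-p\|^2$. Convexity of $J$ gives $-2\langle U_t-p,ZU_t\rangle\le j$. Itô's formula then yields

$$
2EH_k\le m_{k-1}-m_k+\mu(C\alpha+j).
$$

We have $Ee^{-ct_k}=(1+2c\mu)^{-k/2}$. So (5) and (11) imply $m_k\le C(j+V(k\mu))$, after decreasing the constant $c$ in $V$. Summing by parts, and decreasing $c$ again, we find

$$
2\sum_{k=1}^n\rho^{n-k}EH_k\le\rho^{n-1}m_0+(1-\rho)\sum_{k=1}^{n-1}\rho^{n-1-k}m_k+C(\alpha+j)\le C\big(j+V(n\mu)\big).
$$

Insert (19) into (18), iterate, and take the infimum over $p$ and $r$. As $V\ge\alpha$, the result is

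$$
E\|d_n-U_{t_n}\|^2\le C(\theta+M^{-1/2})V(n\mu).
$$

*5) Removing the clock.* For deterministic $t<t'$, the Markov property, (11), and (12) give

$$
W_2^2(U_t,U_{t'})\le Ce^{-ct}\big(\alpha(t'-t)+(t'-t)^2\big).
$$

The clock is independent of $U$, and $E(t_n-n\mu)^4\le Cn^2\mu^4$. By the convexity of $W_2^2$ and the Cauchy–Schwarz inequality,

$$
W_2^2(U_{t_n},U_{n\mu})\le Ce^{-cn\mu}(\alpha\mu\sqrt n+\mu^2n)\le C(\alpha\sqrt\mu+\mu)\le C\alpha/\sqrt M.
$$

The triangle inequality, followed by the limit $n\to\infty$, proves our first result.

**Theorem 1.** *Under A1, A2, and (4), for every closed convex set and every $n\ge0$,*

$$
W_2^2(d_n,U_{n\mu})\le C(\theta+M^{-1/2})V(n\mu),\qquad W_2^2(\pi,\pi^\circ)\le C(\theta+M^{-1/2})\alpha.\tag{20}
$$

*Consequently,*

$$
\Big|E\|d_n-d_*\|^2-E\|U_{n\mu}-d_*\|^2\Big|\le C(\theta+M^{-1/2})^{1/2}V(n\mu),
$$

*and the same bound holds with $\|\cdot\|_Z$ in place of $\|\cdot\|$.*

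### C. Volume of the constraint set

We next bound $\theta$ by a single volume,

$$
\Lambda=-\log P(d_*+\sqrt\mu\,\xi\in D),\qquad \xi\sim\mathcal N(0,I_M).
$$

In the original units, $e^{-\Lambda}$ is the probability that the optimal filter remains feasible after a perturbation of variance $\mu J_*$ in each free direction.

For $p\in D$, convexity shows that $G_p(\ell)/\ell^2$ is nondecreasing in $|\ell|$ and at most $T$. Split the expectation in (14) according to whether $r\mu|\varepsilon|\le\ell$, and use $E\varepsilon^4=3$. For all $p\in D$, $r\ge1$, and $\ell>0$, this gives

$$
\theta\le\frac1r\left(1+\frac{J(p)-1}{\alpha}\right)+\frac{G_p(\ell)}{\ell^2T}+3\Big(\frac{r\mu}{\ell}\Big)^2.\tag{21}
$$

Let $\mathcal S=(D-d_*)/\sqrt\mu$, a convex set containing $0$. Let $Y$ be a standard Gaussian vector conditioned to lie in $\mathcal S$, independent of $\xi$. Its relative entropy with respect to $\mathcal N(0,I_M)$ is $\Lambda$. Hence its mean $\bar Y\in\mathcal S$ satisfies $\|\bar Y\|^2\le2\Lambda$.

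For $0<b<1$, put

$$
a=\sqrt{1-b^2},\qquad Y_b=aY+b\xi,\qquad \hat Y_b=E[Y\mid Y_b].
$$

Differentiating the Gaussian convolution shows that the score of $Y_b$ relative to $\mathcal N(0,I_M)$ is $(a/b^2)(\hat Y_b-aY_b)$. De Bruijn's identity [15] states that the relative entropy equals the integral, over $t>0$, of the mean square of this score at $a=e^{-t}$. Since $dt=b\,db/a^2$, it reads

$$
\Lambda=\int_0^1E\|\hat Y_b-aY_b\|^2\,\frac{db}{b^3}.\tag{22}
$$

By convexity, $\hat Y_b\in\mathcal S$. The expectation in (22) is therefore at least $E\,\mathrm{dist}^2(a^2Y+ab\xi,\mathcal S)$. By Jensen's inequality, this can only decrease when $Y$ is replaced by $\bar Y$. It can only decrease further when $\xi$ is replaced by $z$, because $Z\preceq I$. The measure $db/b$ gives mass $(\log M)/16$ to $[M^{-1/8},M^{-1/16}]$. So some $b$ in this interval satisfies

$$
E\,\mathrm{dist}^2(a^2\bar Y+abz,\mathcal S)\le\frac{16\Lambda b^2}{\log M}.
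$$

Apply (21) with

$$
p=d_*+\sqrt\mu\,a^2\bar Y,\qquad \ell=\sqrt\mu\,ab,\qquad r=\frac{M^{-1/4}}{2\sqrt\mu}.
$$

For $M\ge C$, we have $a\ge1/2$ and $r\ge1$. The last two terms of (21) sum to at most $64\Lambda/(T\log M)+3M^{-1/4}$. Since $J(p)-1\le2\sqrt{2\mu\Lambda}+2\mu\Lambda$, the first term is at most $CM^{-1/4}(1+\Lambda/M)$. Smaller $M$ are covered by $\theta\le2$. We have proved the following.

**Theorem 2.** *For every closed convex set with $M\ge2$,*

$$
\theta\le C\left(\frac{\Lambda}{M\log M}+M^{-1/4}\right).\tag{23}
$$

*In particular, the relative errors in Theorem 1 vanish as $M\to\infty$, uniformly in $n$, whenever $\Lambda=o(M\log M)$.*

### D. Steady-state MSD

Suppose that $Z=I$, that is, the input is white along the affine hull. Consider the law

$$
\pi_J(dx)\propto J(x)^{-1/\mu}\,\mathbf 1_D(x)\,dx.\tag{24}
$$

It has a finite second moment because $\mu(M+2)<2$. Since $1/\mu=1+1/\nu$, the generator of (9) can be written as

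$$
\frac\nu2J\,\nabla^2f-\langle x,\nabla f\rangle=\frac\nu2J^{1/\mu}\,\mathrm{div}\big(J^{1-1/\mu}\nabla f\big),
$$

where $\nabla^2$ is the Laplacian. If $D$ is bounded and smooth, the semigroup of (9) solves the Neumann problem for this operator. Green's formula then gives $\pi^\circ=\pi_J$, and (20) applies to $\pi_J$.

For general $D$, choose increasing compact smooth convex sets $D_k\subset D$ whose union contains the interior of $D$. The projections $\Pi_k$ converge pointwise to $\Pi$ and have uniformly linear growth. Let $P_k$ and $P$ be the transition kernels of (3) on $D_k$ and $D$, and let $\pi_k$ be the stationary law of $P_k$. By (7) and dominated convergence,

$$
W_2(\pi_k,\pi)\le\frac{W_2(\pi P_k,\pi P)}{1-\sqrt{1-\delta\mu}}\longrightarrow0.
$$

Dominated convergence also shows that the laws (24) on $D_k$ converge to $\pi_J$ in $W_2$. The minima of $J$ on $D_k$ converge to $J_*$. Using the test points $\Pi_kp$ in (14), we get $\limsup_k\theta(D_k)\le\theta(D)$. The bound therefore passes to the limit.

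**Theorem 3.** *If $Z=I$, then, for every closed convex set,*

$$
W_2^2(\pi,\pi_J)\le C(\theta+M^{-1/2})\alpha.
$$

*In particular,*

$$
\lim_{n\to\infty}E\|d_n-d_*\|^2=\frac{\int_D\|x-d_*\|^2J(x)^{-1/\mu}\,dx}{\int_DJ(x)^{-1/\mu}\,dx}+O\big(\alpha(\theta+M^{-1/2})^{1/2}\big),\tag{25}
$$

*and the steady-state mean-square error differs from (1) by at most $C\sqrt\alpha\,(\theta+M^{-1/2})^{1/2}$.*

For $D=\mathbb R^M$, the ratio in (25) is $\mu M/(2-\mu(M+2))$, which is the exact MSD of the CLMS algorithm. The integrals are then finite precisely in the range of step-sizes for which that algorithm is mean-square stable.

### E. Steady-state misadjustment

Now let $Z$ be arbitrary, and let $D$ be a cone with apex $0$. Thus $g$ lies on every inequality boundary, and $d_*=0$. The misadjustment is $\zeta=E_\pi\|d\|_Z^2$. Frost's upper bound for the CLMS algorithm [1], [5] is

$$
\zeta_{\max}=\frac{\mu T}{2-\mu(T+2)}=\frac{\nu T}{2-\nu T},
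$$

which is of order $\alpha$. Under the equality constraints alone, the misadjustment is $\zeta_{\max}(1-O(1/M))$, by the corresponding lower bound in [1], [5]. The relative gain from the cone is therefore measured by

$$
\varphi=1-\zeta/\zeta_{\max}.
$$

A normal to a cone is orthogonal to its base point, so $\langle U_t,d\Phi_t\rangle=0$. Hence

$$
\frac{d}{dt}E\|U_t\|^2=-2E\|U_t\|_Z^2+\nu T\big(1+E\|U_t\|_Z^2\big).\tag{26}
$$

At stationarity, this gives $E_{\pi^\circ}\|d\|_Z^2=\zeta_{\max}$. Theorem 1 then implies $\varphi\le C(\theta+M^{-1/2})^{1/2}$.

For the converse, start (3) from $d_0\sim\pi$. Let $N_n=d_{n-1}+\mu e_nz_n-d_n$ be the part of the update that the projection removes. Since $\langle N_n,d_n\rangle=0$, stationarity gives the energy relation

$$
E\|N_n\|^2=-2\mu\zeta+\mu^2\big(T(1+\zeta)+2E_\pi\|Zd\|^2\big)\le\mu\alpha\varphi.\tag{27}
$$

In particular, $\varphi\ge0$. Summing $m$ iterations of (15), we can write

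$$
d_m=d_0+\Sigma(d_0)B_{t_m}+F_3-\sum_{k=1}^mN_k,
$$

$$
F_3=\sum_{k=1}^m\Big[-\tau_kZd_{k-1}+\big(S(d_{k-1})-\Sigma(d_0)\big)(B_{t_k}-B_{t_{k-1}})\Big].
$$

Each update has mean square at most $C\mu\alpha$, so $E\|d_k-d_0\|^2\le Ck^2\mu\alpha$. With (5) and (16), this yields $E\|F_3\|^2\le Cm^3\mu^2$. Since $d_m\in D$,

$$
E\,\mathrm{dist}^2\big(d_0+\Sigma(d_0)B_{t_m},D\big)\le C(m^2\mu\alpha\varphi+m^3\mu^2).
$$

We have $\Sigma(d_0)B_{t_m}=\sqrt{\nu J(d_0)t_m}\,z$, with $z\sim\mathcal N(0,Z)$ independent of $(d_0,t_m)$. By Jensen's inequality, the same upper bound holds for $G_p(\ell)$, where

$$
p=Ed_0,\qquad \ell=E\sqrt{\nu J(d_0)t_m}\ge\mu\sqrt m/2.
$$

Also, $J(p)-1\le\zeta\le C\alpha$. Taking $r=m^{1/4}$ in (21) gives

$$
\theta\le C\big(m^{-1/4}+m\varphi+m^2/M\big).
$$

The choice $m=\lceil(\varphi+1/M)^{-4/9}\rceil$ completes the proof of the following.

**Theorem 4.** *For every input covariance and every closed convex cone $D$ with apex $0$,*

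$$
0\le\varphi\le C(\theta+M^{-1/2})^{1/2},\qquad \theta\le C(\varphi+M^{-1})^{1/9}.
$$

*Hence, as $M\to\infty$ with $\delta$ fixed and $\kappa$ bounded, $\zeta/\zeta_{\max}\to1$ if and only if $\theta\to0$. This holds in particular for every cone of solid angle $\exp(-o(M\log M))$.*

Such a cone may exclude almost all directions and still give no asymptotic reduction in misadjustment. By contrast, projecting a single Gaussian observation onto a cone reduces the risk by the ratio of its statistical dimension to $M$ [16]. For an orthant, that ratio is one half.

### F. Sharpness of the volume condition

Take $Z=I$, $\sigma^2=1$, and $\mu=1/M$. For $4\le k<M$, consider the cone

$$
D=\{(s,y,w)\in\mathbb R\times\mathbb R^k\times\mathbb R^{M-k-1}:\ \|y\|\le s/M\}.
$$

It contains the set where $s\ge1$ and every $|y_i|\le1/(M\sqrt k)$. As $D$ is scale invariant, it follows that $\Lambda\le Ck\log M$.

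The projection acts only on the block $d'=(s,y)$. At stationarity, put $\bar J=1+\zeta$, which is at most $C$. The constraint gives $E\|y\|^2\le\mu^2\bar J$, while the $y$-component of the update has mean square at least $\mu^2k\bar J$. By Minkowski's inequality,

$$
E\|N_n\|^2\ge\mu^2\bar J(\sqrt k-2)^2.
$$

Applying the energy relation in (27) to each block gives

$$
E_\pi\|d'\|^2\le\frac\nu2\bar J\big(k+1-(\sqrt k-2)^2\big)\le2\nu\bar J\sqrt k,\qquad E_\pi\|w\|^2=\frac\nu2\bar J(M-k-1).
$$

Thus $\zeta/(1+\zeta)\le\nu(M-k+4\sqrt k)/2$, whereas $\zeta_{\max}/(1+\zeta_{\max})=\nu M/2$.

The cone is invariant under scaling either block. So, by polar coordinates, the two block norms have the same law under $\pi_J$ as they do without the constraint. Consequently,

$$
E_{\pi_J}\|d\|^2=\zeta_{\max},\qquad E_{\pi_J}\|d'\|^2=\frac{k+1}{M}\,\zeta_{\max}\ge\frac kM.
$$

Comparing these moments with those under $\pi$ proves our last result.

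**Theorem 5.** *There are absolute constants $k_0,c,C>0$ such that, for $k_0\le k<M$, this cone satisfies*

$$
\Lambda\le Ck\log M,\qquad W_2^2(\pi,\pi_J)\ge ck/M,\qquad E_{\pi_J}\|d\|^2-E_\pi\|d\|^2\ge ck/M.
$$

Taking $k$ proportional to $M$ shows that $o(M\log M)$ cannot be replaced by $\epsilon M\log M$ for any fixed $\epsilon>0$. The theorem also shows that the term $\Lambda/(M\log M)$ in the Wasserstein bound has the right order.

## IV. Examples

*Standard sets.* If $D$ is a translate of a cone, $e^{-\Lambda}$ is at least the solid angle of that cone. Nonnegativity constraints therefore give $\Lambda\le M\log2$, for every $h$ and every input covariance. A box whose sides are at least $M^{-o(1)}\sqrt\mu$ has $\Lambda=o(M\log M)$. Theorem 2 covers both cases.

The logarithmic rate in (23) is a worst case. For nonnegativity constraints, apply (21) with

$$
p=d_*+\sqrt\mu\,(1,\dots,1)^\top,\qquad \ell=\sqrt{\mu/\log M},\qquad r=M^{-1/6}/\sqrt\mu.
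$$

This gives $\theta=O(M^{-1/3}\log M)$.

*A learning curve.* For white input and any cone with apex $0$, (26) is a closed equation. When $\theta\to0$, the MSD at iteration $n$ is therefore

$$
\zeta_{\max}+\big(\|d_0\|^2-\zeta_{\max}\big)e^{-(2-\nu M)\mu n}+o\big(V(n\mu)\big),
$$

whatever the shape of the cone.

*The value of nonnegativity.* Let the input be white, and let $\mathcal W$ be the nonnegative orthant, with $h\in\mathcal W$. We have $J^{-1/\mu}\propto\int_0^\infty t^{1/\mu-1}e^{-tJ}\,dt$. So $\pi_J$ is a mixture over $t$ of products of $\mathcal N(0,1/(2t))$ laws truncated to $d_i\ge-h_i$. Formula (25) then reduces to one-dimensional integrals of products of error functions.

Given $t$, coordinate $i$ has second moment $(1-\psi(h_i\sqrt{2t}))/(2t)$, where

$$
\psi(a)=\frac{ae^{-a^2/2}}{\int_{-\infty}^ae^{-x^2/2}\,dx},\qquad \max_{a\ge0}\psi(a)\approx0.2945.
$$

Since $E[1/(2t)\mid d]=\nu J(d)/2$, we obtain

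$$
E_{\pi_J}\|d\|^2\ge\frac{0.7\,\nu M}{2-0.7\,\nu M}.
$$

Thus, for every nonnegative system, a long nonnegative LMS filter has asymptotically at least the MSD of an unconstrained filter with $0.7M$ coefficients and the same step-size.

## V. Conclusion

We determined the transient and steady-state behavior of long LMS filters projected onto general convex sets. Under a sharp volume condition, the filter follows a reflected diffusion uniformly in time. For white input, its steady-state MSD is a ratio of two integrals over the set, which a designer can use to choose the constraint and the step-size. For colored input, we found exactly when a conic constraint fails to lower the misadjustment.

The analysis assumes independent Gaussian data, and its constants depend on the condition number of the input covariance. For colored input and a general set, the steady state is characterized by (9) but not in closed form. Exact formulas for sets thinner than the volume threshold remain open.
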